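\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\pow}{\operatorname{power}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

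\title{\bf Respondent Thresholds for Refuting Additive Activity\\
from Aggregated Relational Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated relational data (ARD) can refute the additive-activity network
model. The existing conditional test detects rank-one perturbations of size
$n^{-1/2}$ by matching degrees among a positive share of the $n$ nodes. We
determine how many respondents are needed. Suppose the level must hold on every
respondent frame, and null activities are bounded by $R$, which is at least a
large constant. Then the number has order $\min\{R\log n,\,n^{1/4}\}$. When
$R=n^{\beta+o(1)}\to\infty$ with $\beta<1/4$, the transition is sharp and occurs
at $(1-2\beta)R\log n/\pi^2$. The constant does not depend on the activity
profiles, the loadings or the signal coefficient. If the level need only hold on
average over a simple random sample, the minimax order is $\log n$, even with
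unrestricted activities. The tests use high-order divided differences in degree
and require neither degree collisions nor overlap between groups. The lower
bounds construct additive networks that reproduce the law of the entire survey.
\end{abstract}

\section{Introduction}

An ARD survey asks each respondent for the number of ties to each of a few
groups. Its attraction is low cost \citep{breza}. \citet{tsengA} showed that
three such counts can refute the hypothesis that ties are driven by node
activity alone. Under that hypothesis, two respondents of equal degree have the
same conditional row law, and their differences in two disjoint counts are not
positively concordant. The resulting test is consistent near a rank-one
alternative when a positive share of the population responds and two respondent
roles overlap in activity.

Consider an organization with $n$ members that can afford only $m$ interviews.
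Equal degrees disappear from the sample when $m=o(\sqrt n)$, and the matching
test then has nothing to compare. This paper asks whether the evidence
disappears with the matches, and how small $m$ can be.

The obstacle is the nonrespondents. Their activities are unknown, and they
determine the curve that relates expected group counts to degree. A small survey
can be explained by a curve that passes through every report. The curve is
monotone, so it cannot pass through two different reports of nearly equal
degree. Such pairs appear at $m\asymp n^{1/4}$. The curve is also analytic in a
strip, which limits how often it can oscillate over a given range of activities.
We show that these two constraints determine the answer. For
$\log n\ll m\ll n^{1/4}$, the smallest activity bound with which additive models
can imitate the survey is asymptotic to
\[
R^*=\frac{\pi^2m}{\log(n/m^2)}.
\]

\paragraph{Design conditions.}
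Dyads are independent, counts are exact, and the three groups partition the
population. Power is evaluated under simple random sampling from the dense
fixed-slot arrays of \citet{tsengA}, with any nonzero signal coefficient. Our
level guarantees place no regularity condition on the null activities beyond the
stated bound. Sections~\ref{sec:lower} and~\ref{sec:upper} require validity on
every graph-independent frame, which is the scope of Tseng's finite sign
restriction. Section~\ref{sec:design} lets the level rely on random sampling.

Section~\ref{sec:experiment} specifies the experiment.
Section~\ref{sec:lower} gives the impossibility theorem.
Section~\ref{sec:upper} gives matching tests and the respondent threshold.
Section~\ref{sec:design} measures the value of random sampling. Complete proofs
are in the appendices.

\section{Observable Experiment and Critical Range}
\label{sec:experiment}

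The groups $G,H,O$ partition $\{1,\dots,n\}$. The undirected network has
independent edges $A_{ij}\sim\operatorname{Bernoulli}(p_{ij})$ and no loops. A
frame is a set $S$ of $m$ respondents. For $i\in S$ we observe
\[
Y_i=(Y_{iG},Y_{iH},Y_{iO}),\qquad Y_{ig}=\sum_{l\in g}A_{il},\qquad
D_i=Y_{iG}+Y_{iH}+Y_{iO}.
\]
Put $\Lambda(t)=1/(1+e^{-t})$. For $R\in(0,\infty]$, the null class
$\mathcal P_n(R)$ consists of the laws
\[
\logit p_{ij}=\alpha_i+\alpha_j,\qquad \alpha\in\R^n,\quad
\max_i|\alpha_i|\le R.
\]
The intercept is absorbed into the activities. Both $m$ and $R$ may depend on
$n$.

\begin{assumption}[Regular rank-one array]
\label{ass:array}
The population consists of $n'=n/J$ cells, each with a fixed number $J$ of
slots. Slot $r$ has a fixed group label $g(r)$ and a loading $x_r$, and every
group has a slot. The node $l$ in slot $r=r(l)$ of cell $j$ has activity
$\bar a_l=b_{g(r)}\{(j-1/2)/n'\}$, and
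\[
\logit p_{il}=\bar a_i+\bar a_l+\frac{c}{\sqrt n}\,x_{r(i)}x_{r(l)}.
\]
The parameter $\vartheta_n=(b_G,b_H,b_O,x,c)$ converges in
$(C^1[0,1])^3\times\R^J\times\R$. The derivatives $b_g'$ are uniformly positive
and uniformly Lipschitz.
\end{assumption}

\begin{assumption}[Informative limit]
\label{ass:info}
At the limiting parameter, $c\ne0$ and the group mean loadings
$\bar x_G,\bar x_H,\bar x_O$ are not all equal. For almost every
$a\in\bigcup_gb_g([0,1])$, the slots whose activity range contains $a$ carry at
least two different loadings.
\end{assumption}

These conditions cover the broad and split arrays of \citet{tsengA} at every
$c\neq0$. They also cover the broad loadings with separated activity supports.
By compactness, results along convergent sequences $\vartheta_n$ hold uniformly
on a small primitive neighborhood of the canonical array of that paper.

\begin{definition}[Size, power and critical range]
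A test $T$ is a possibly randomized function of $S$ and $(Y_i)_{i\in S}$. With
$\mathsf S$ a simple random sample of size $m$, put
\[
\size_R(T)=\sup_{|S|=m}\ \sup_{P\in\mathcal P_n(R)}\E_PT,\qquad
\size_{\rm srs}(T)=\sup_{P\in\mathcal P_n(\infty)}\E_{\mathsf S}\E_PT,
\]
and $\pow(T)=\E_{\mathsf S}\E_{\vartheta_n}T$. For $m<\sqrt n$, define
\[
L_n=\log(\sqrt n/m),\qquad R^*=\frac{\pi^2m}{2L_n}.
\]
\end{definition}

Control of $\size_R$ protects the analyst when participation depends on
activity. Control of $\size_{\rm srs}$ does not.

\section{Additive Imitation of a Small Survey}
\label{sec:lower}

\begin{theorem}[Imitation above the critical range]
\label{thm:lower}
Under Assumption~\ref{ass:array}, for every $\epsilon>0$ there is a constant
$R_0(\epsilon)$ with the following property. If
\[
m=o(n^{1/4}),\qquad R\ge\max\{R_0(\epsilon),(1+\epsilon)R^*\},
\]
then, uniformly over all tests,
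\[
\pow(T)\le\size_R(T)+o(1).
\]
\end{theorem}

\paragraph{Proof outline.}
After a M\"obius change of variable, any analytic function on the strip
$|\im z|\le\pi$ with nonnegative imaginary part on the upper edge gives an
additive mean curve. We reparametrize the additive part of the alternative so
that respondents have density at most about $m/(2R)$. A Blaschke product then
moves one mean report without moving the others. It amplifies the displacement
by about $\exp\{\pi^2m/(2R)\}$, while positivity tolerates amplification up to
about $e^{L_n}$. Rare clusters of respondents are stretched further. Random
displacements supply the variance lost by stretching, so a mixture of nulls
matches the survey in total variation. Appendix~\ref{app:lower} gives the proof.

\begin{remark}
The test in Theorem~\ref{thm:lower} may know the alternative completely,
including every respondent's activity and loading. The imitating null depends on
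the frame.
\end{remark}

\section{Higher-Order Degree Matching}
\label{sec:upper}

A difference between two equal-degree reports removes the mean curve exactly. A
high-order divided difference removes it approximately, with no equal degrees.
Assume $m/\log n\to\infty$ and $m\le n^{1/3}$. A larger survey is first
subsampled at random. Put
\[
\ell=\lceil\log n\rceil,\qquad \lambda=m/\ell,\qquad
k=\left\lceil\max\{\sqrt\ell,\ 4\ell/\log\lambda\}\right\rceil,\qquad
\eta=(k/\ell)^{1/8}.
\]
Then $k\to\infty$, $k=o(\log n)$, $\eta\to0$, and
\begin{equation}
\eta^8\ge\max\{\ell^{-1/2},4/\log\lambda\},\qquad \lambda^{-k/2}\le n^{-2}.
\label{eq:tuning}
\end{equation}

\begin{definition}[Contrasts, flags and alternations]
Sort respondents by degree, breaking ties at random. Cut the list into
\emph{blocks} of $\ell$ respondents and drop the remainder. A \emph{window} is a
run of $k+1$ consecutive members of a block. A block is \emph{regular} if its
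degrees are distinct and lie in $[\eta n,(1-\eta)n]$, and every window has degree
span between $\eta kn/m$ and $h=kn/(\eta m)$. For a window $W$ of a regular
block, put
\[
Z_W=\frac1{\sqrt n}\sum_{i\in W}\omega_iY_i,\qquad
\omega_i=\theta_W\prod_{j\in W\setminus\{i\}}(D_i-D_j)^{-1},
\]
where $\theta_W>0$ is chosen so that $\sum_i\omega_i^2=1$.

Let $\widehat\Sigma$ be the average of $Z_WZ_W^\top$ over the block, and let
$\widehat s=(Y_{\rm last}-Y_{\rm first})/(D_{\rm last}-D_{\rm first})$. A regular
block is \emph{flagged} if two of the numbers
\begin{equation}
\widehat s_O\widehat\Sigma_{GH},\qquad
\widehat s_H\widehat\Sigma_{GO},\qquad
\widehat s_G\widehat\Sigma_{HO}
\label{eq:three}
\end{equation}
differ by more than $\eta$. An \emph{alternation} is a pair of successive windows
in a flagged block whose values $Z_{W,G}$ have opposite signs and modulus at
least $2\eta$. Let $N$ be the number of alternations.
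\end{definition}

\begin{theorem}[Refutation below the critical range]
\label{thm:alt}
Let $m/\log n\to\infty$ and $m\le n^{1/3}$. For fixed $\rho\in(0,1)$ and
$\epsilon>0$,
\[
\size_{\rho R^*}\bigl(\ind\{N>(\rho+\epsilon)m\}\bigr)\longrightarrow0.
\]
Under Assumptions~\ref{ass:array} and~\ref{ass:info} and simple random sampling,
$N/m\to1$ in probability.
\end{theorem}

\paragraph{Proof outline.}
Where the null variance is not small, the contrasts remove the mean curve and
the three numbers in \eqref{eq:three} agree. A flag therefore indicates small
null variance. Large contrasts in flagged blocks must then come from the curve,
and each alternation forces a zero of its $k$th derivative. The maximum
principle allows about $L_n/\pi^2$ such zeros per unit of activity. Under the
alternative, the loadings break the agreement in \eqref{eq:three}, and successive
contrasts have correlation tending to $-1$. Appendices~\ref{app:null}
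and~\ref{app:power} give the proof.

\medskip
For unrestricted activities we use one nearly matched pair. Let $i,j$ be
respondents minimizing $|D_i-D_j|$, with ties broken at random. The test
$T_{\rm pair}$ rejects if $D_i\in[\eta n,(1-\eta)n]$, more than half of the blocks
contained in $[D_i-\eta^4n,D_i+\eta^4n]$ are flagged, and
\begin{equation}
|Y_{iG}-Y_{jG}|>|D_i-D_j|+\eta\sqrt n.
\label{eq:pair}
\end{equation}

\begin{theorem}[Unrestricted activities]
\label{thm:pair}
If $m/n^{1/4}\to\infty$, then $\size_\infty(T_{\rm pair})\to0$. Under
Assumptions~\ref{ass:array} and~\ref{ass:info}, $\pow(T_{\rm pair})\to1$.
\end{theorem}

Call refutation \emph{possible} if some tests have $\size_R\to0$ and $\pow\to1$.
Call it \emph{impossible} if all tests have $\pow\le\size_R+o(1)$.

\begin{corollary}[Respondent threshold]
\label{cor:main}
Under Assumptions~\ref{ass:array} and~\ref{ass:info}, let
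$R_0(1)\le R\le\infty$ and
\[
m^*=\min\{R\log n,\ n^{1/4}\}.
\]
Refutation is impossible if $m/m^*\to0$ and possible if $m/m^*\to\infty$. If
$R\to\infty$ and $\log R/\log n\to\beta<1/4$, put
\[
m^\sharp=\frac{1-2\beta}{\pi^2}\,R\log n.
\]
For every $\epsilon\in(0,1)$, refutation is then impossible if
$m\le(1-\epsilon)m^\sharp$ and possible if $m\ge(1+\epsilon)m^\sharp$.
\end{corollary}

\begin{proof}
If $m/m^*\to0$, then $m=o(n^{1/4})$ and $R^*=o(R)$, so Theorem~\ref{thm:lower}
applies. If $m/m^*\to\infty$, subsample to at most $n^{1/3}$ respondents. Use
Theorem~\ref{thm:alt} when $R\log n\le n^{1/4}$ and Theorem~\ref{thm:pair}
otherwise. For the sharp statement, $R^*$ increases with $m$ and equals
$\{1\pm\epsilon+o(1)\}R$ at $m=(1\pm\epsilon)m^\sharp$.
\end{proof}

\section{The Value of Random Sampling}
\label{sec:design}

A random sample also estimates the degree distribution of the nonrespondents.
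In an undirected additive network, that distribution limits how widely their
activities can be spread.

Write $\bar d_i(\alpha)=n^{-1}\sum_{l=1}^n\Lambda(\alpha_i+\alpha_l)$ and
$B=\frac14\log(1/\eta)$. The test $T_{\rm srs}$ rejects if more than half of all
blocks are flagged and the following \emph{degree check} passes. For some
$\alpha^*\in[-B,B]^n$, the empirical laws of $(D_i/n)_{i\in S}$ and
$(\bar d_i(\alpha^*))_{i\le n}$ are within Wasserstein-1 distance $m^{-1/3}$.
Call a test \emph{anonymous} if it uses respondents' group labels and counts but
not their identities. All three tests above are anonymous.

\begin{theorem}[Logarithmic threshold under random sampling]
\label{thm:design}
\leavevmode
\begin{enumerate}
\item[(a)] If $m/\log n\to\infty$, then $\size_{\rm srs}(T_{\rm srs})\to0$. Under
Assumptions~\ref{ass:array} and~\ref{ass:info}, $\pow(T_{\rm srs})\to1$.
\item[(b)] For every fixed regular parameter $\vartheta$ there is $c_0>0$ with
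the following property. If $m\le c_0\log n$, then for any sequence of anonymous
tests there are $\vartheta_n\to\vartheta$ satisfying Assumption~\ref{ass:array}
along which $\pow(T)\le\size_{\rm srs}(T)+o(1)$.
\end{enumerate}
\end{theorem}

\paragraph{Proof outline.}
Under the null, a passed degree check forces almost all activities into
$[-B-1,B+1]$. The null variance is then large in every regular block, so flags
are rare. For (b), a small Gaussian perturbation of the activity densities
absorbs the signal at all $m$ respondents. Appendix~\ref{app:design} gives the
proof.

\section{Related Work}

The experiment, the rank-one arrays, and the use of degree conditioning with
three disjoint counts are due to \citet{tsengA}. The consistency theorem there
uses order $n$ respondents, cross-role overlap, and a positive response margin.
\citet{laga} and \citet{lubold} give other ARD model checks. Recent
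information-theoretic results for ARD concern estimation when every node
reports. \citet{tsengB} treats link probabilities, and \citet{davison} treat
exact community recovery. \citet{tsengC} shows that permuting nonrespondents
obstructs identification of spillovers. We know of no earlier determination of
the number of respondents needed to test the additive model.

Several tools are classical. The mean curves are Pick functions, whose
interpolation theory goes back to Pick, Nevanlinna and Loewner \citep{donoghue}.
\citet{grabovsky} studies how hard it is to fit noisy values by such functions.
\citet{derevyagin} observe numerically a logarithmic noise threshold for
multipoint Pad\'e approximants. In our problem the null also chooses where the
interpolation nodes lie, and this freedom makes the constant $\pi^2$ universal.

Divided differences are a standard way to remove an unknown regression curve
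\citep{gasser}. Counting sign changes of repeated differences is the
higher-order crossings method of \citet{kedem}. Lemma~\ref{lem:rows} is a form of
the rejective-sampling expansion of \citet{hajek}. \citet{cds} show that suitably
interior degree sequences have bounded additive parameters, and the degree check
uses a sampled version of that idea.

\section{Discussion}

Exact degree matches are not needed to refute additive activity. With
unrestricted activities and validity on every frame, the required number of
respondents has order $n^{1/4}$. It falls to order $\log n$ if the analyst either
assumes a fixed activity bound or relies on random sampling.

These results locate information thresholds. The tuning sequence $\eta$ tends to
zero very slowly, and we make no claim of finite-sample accuracy or of an
efficient algorithm for the degree check. We determine the leading constant when
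$R\to\infty$ and $\beta<1/4$. For fixed $R$, and under random sampling, we
determine only the order. Sparse alternatives and reporting error are not
covered.

\appendix

\section{Sampling and Interpolation Tools}
\label{app:tools}

Throughout, $C$ is a constant that may change between lines, and $n$ is large.
An \emph{external} count includes only ties to nonrespondents.

To represent a simple random sample, draw iid pairs $(r_i,u_i)$ uniformly from
$\{1,\dots,J\}\times[0,1]$. Select slot $r_i$ of the cell containing $u_i$. The
selected nodes are distinct except with probability $O(m^2/n)$, and we work on
that event. Put $a_i=b_{g(r_i)}(u_i)$. These variables are iid with a bounded
density and lie within $C/n$ of the selected nodes' activities.

A sum of independent Bernoulli variables with mean $y$ and variance $V$ is within
$C/\sqrt V$, in total variation, of $N(y,V)$ rounded to the nearest integer
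\citep[Theorem 7.1]{cgs}. Its distance from the rounding of $N(y',V')$ is
therefore at most
\begin{equation}
C\{(1+|y-y'|)/\sqrt V+|V-V'|/V\}.
\label{eq:round}
\end{equation}

\begin{lemma}[Logistic mixtures]
\label{lem:mix}
Let $F$ be bounded and continuous on $|\im z|\le\pi$, analytic inside and real on
$\R$, with $F(-R)=0$. For $a\in\R$ and $|t|<R$, put
\[
\zeta_R(a)=\log\frac{e^a+e^{-R}}{1+e^{a-R}},\quad
\widehat\zeta_R(t)=\log\frac{e^{-t}-e^{-R}}{1-e^{-t-R}},\quad
\nu(t)=\frac1\pi\im F\{\widehat\zeta_R(t)+\ii\pi\}.
\]
Then
\[
F\{\zeta_R(a)\}=\int_{-R}^R\Lambda(a+t)\nu(t)\,dt,\qquad
\int_{-R}^R\nu=F(R).
\]
If $\nu\ge0$ and $F(R)$ is an integer, there are $F(R)$ points
$\alpha_l\in[-R,R]$ such that $\sum_l\Lambda(a+\alpha_l)$ and its derivative
differ from $F\circ\zeta_R$ and its derivative by at most one.
\end{lemma}

\begin{proof}
The function $\widetilde F(u)=F[\log\{(u+e^{-R})/(1+ue^{-R})\}]$ is bounded and
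analytic on the sphere slit along $[-e^R,-e^{-R}]$. It vanishes at $0$ and equals
$F(R)$ at $\infty$. Cauchy's formula around the slit gives
\[
\widetilde F(u)=\frac1\pi\int_{e^{-R}}^{e^R}
\left(\frac1w-\frac1{w+u}\right)\im\widetilde F(-w+\ii0)\,dw.
\]
Substitute $u=e^a$ and $w=e^{-t}$, and let $a\to\infty$ to obtain the mass. For
the last claim, put the $l$th point where the cumulative mass of $\nu$ equals
$l-1/2$. The two cumulative functions differ by at most $1/2$, and $\Lambda$ and
$\Lambda'$ have total variation at most one.
\end{proof}

Let $\Gamma(t)=\log\coth(|t|/4)$. It is convex and decreasing on $(0,\infty)$.
The expansion $\Gamma(t)=2\sum_{j\text{ odd}}e^{-j|t|/2}/j$ gives
$\int_\R\Gamma=\pi^2$. For distinct real $z_0,\dots,z_{m+1}$ and $1\le i\le m$,
put
\begin{equation}
\psi_i(z)=e^{-(z-z_i)^2}\prod_{j\ne i}
\frac{\tanh\{(z-z_j)/4\}}{\tanh\{(z_i-z_j)/4\}},\qquad
U_i=\sum_{j\ne i}\Gamma(z_i-z_j),
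\label{eq:psi}
\end{equation}
where $j$ ranges over $0,\dots,m+1$. Then $\psi_i(z_j)=\ind\{i=j\}$. Since
$|\tanh(z/4)|\le1$ for $|\im z|\le\pi$, direct estimation and Cauchy's inequality
give, for real $t$ and $|y|\le\pi$,
\begin{equation}
|\psi_i(t+\ii y)|\le Ce^{U_i-(t-z_i)^2},\qquad
|\psi_i'(t)|\le Ce^{U_i-(t-z_i)^2/2}.
\label{eq:psibound}
\end{equation}

\section{Proof of the Imitation Theorem}
\label{app:lower}

We may assume $\epsilon\le1$ and $R=\max\{R_0,(1+\epsilon)R^*\}$. Put
\[
\delta=\epsilon/20,\qquad \kappa=\frac{1+3\delta}{2R},\qquad
f_*=\frac1{m\log n},\qquad \varrho=\kappa\log n.
\]
Constants multiplying $\kappa$ below do not depend on $R_0$. We choose $R_0$ to
make those products small. For this fixed $R_0$,
\begin{equation}
C^{-1}\le m\kappa\le C\log n,\qquad
C^{-1}\log^2n\le\varrho/f_*\le C\log^3n,\qquad L_n\ge\tfrac14\log n.
\label{eq:scales}
\end{equation}

\subsection{Spreading the respondents}

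Put $v_i=\Lambda(a_i)$ and
\[
M_g(v)=\sum_{l\in g\setminus S}\frac{ve^{\bar a_l}}{1-v+ve^{\bar a_l}}.
\]
Thus $M_g(0)=0$, $M_g(1)=|g\setminus S|$, and
$M_g(v_i)=\sum_{l\in g\setminus S}\Lambda(a_i+\bar a_l)$. On a fixed complex
neighborhood $\mathcal U$ of $[0,1]$, the function $M_g$ is bounded and analytic,
with $\im M_g(v)/\im v\asymp n$. At real points of $\mathcal U$, $M_g'\asymp n$.

The $v_i$ lie in a fixed compact subset of $(0,1)$. Their densities are uniformly
bounded and converge to a piecewise continuous limit, uniformly away from at most
six points. Choose $I=[-\delta_0,1+\delta_0]\subset\mathcal U$ and a positive
Lipschitz function $\bar p$ on $I$ that majorizes these densities for large $n$
and has $\int_I\bar p\le1+\delta$. Then $\bar v_i=\int_0^{v_i}\bar p$ has density
at most one. Define
\[
U_i^0=\sum_{j\ne i}\Gamma\left\{\frac{\bar v_i-\bar v_j}{(1+\delta)\kappa}\right\}.
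\]
Fix $s>0$ so small that $\int(e^{s\Gamma}-1)\le(1+\delta)s\pi^2$. Conditioning on
$v_i$ gives
\[
\E e^{sU_i^0}\le\exp\{s(1+\delta)^2\pi^2m\kappa\}\le e^{s(1-2\delta)L_n}.
\]
Call $i$ \emph{crowded} if $U_i^0>(1-\delta)L_n$. By Markov's inequality, there
are $O_P(mn^{-s\delta/4})$ crowded respondents.

Let $\phi_0:\R\to I$ be a continuous nondecreasing path that traverses $I$ and is
constant before and after the traversal. During the traversal its speed
$f=\phi_0'$ equals $f_*$ when $\phi_0$ is within $\varrho$ of a crowded $v_i$,
and $\kappa/\bar p(\phi_0)$ otherwise. The second speed exceeds the first. By
\eqref{eq:scales}, the traversal takes time at most
\[
(1+\delta)/\kappa+O_P(mn^{-s\delta/4}\varrho/f_*),
\]
which is below $2R$ with probability tending to one.

Let $\mathsf n$ be the standard normal density, and put
$\phi=\phi_0*\Lambda'*\mathsf n$. This function is entire and strictly increasing
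on $\R$. For real $t$ and $|y|\le\pi$,
\begin{equation}
\begin{gathered}
|\phi(t+\ii y)-\phi_0(t)|\le C\kappa,\qquad
\phi'(t)\le\frac{(1+\delta)\kappa}{\bar p\{\phi(t)\}},\\
\im\phi(t+\ii\pi)=\pi(f*\mathsf n)(t).
\end{gathered}
\label{eq:phi}
\end{equation}
Indeed, on each horizontal line in the strip the kernel $\Lambda'*\mathsf n$ has
integral one and modulus at most $Ce^{-|t|}$. Since $\phi_0$ is
$C\kappa$-Lipschitz, this gives the first bound. Since $1/\bar p$ is Lipschitz,
it also gives $\phi'\le\kappa/\bar p(\phi)+C\kappa^2$. For the identity, write
$\im\phi(t+\ii\pi)=\frac12\int_{-\pi}^\pi\phi'(t+\ii y)\,dy$. This operation has
Fourier multiplier $\sinh(\pi\omega)/\omega$, and $\Lambda'$ has transform
$\pi\omega/\sinh(\pi\omega)$.

Put $z_0=\phi^{-1}(0)$, $z_{m+1}=\phi^{-1}(1)$ and $z_i=\phi^{-1}(v_i)$. By the
first bound in \eqref{eq:phi}, for small $\kappa$ the map $\phi$ sends the strip
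into $\mathcal U$, the traversal contains $[z_0-1,z_{m+1}+1]$, and
$z_0+1\le z_i\le z_{m+1}-1$ for $1\le i\le m$. Translate so that
$z_{m+1}=-z_0=R'\le R$. The second bound gives $U_i\le U_i^0+C$, with $U_i$ as in
\eqref{eq:psi}.

\subsection{The cost of interpolation}

\begin{lemma}
\label{lem:cost}
Let $\xi_1,\dots,\xi_m$ be iid standard normal vectors in $\R^3$, independent of
the sample. Then
\[
\Xi:=\sup_{t\in\R}\sum_{i=1}^m(1+|\xi_i|)e^{U_i-(t-z_i)^2/2}=o_P(f_*\sqrt n).
\]
\end{lemma}

\begin{proof}
It suffices to bound the sum of $(1+|\xi_i|)e^{U_i}$ over the nodes in a unit
interval, uniformly over intervals. An interval containing an uncrowded node
contains at most $C\log n$ nodes. Uncrowded nodes therefore contribute
$O_P\{e^{(1-\delta)L_n}\log^2n\}$. This is negligible compared with
$f_*\sqrt n=e^{L_n}/\log n$.

Let $i$ be crowded. If $|\phi(t)-v_i|\le\varrho/2$, then
$|\phi_0(t)-v_i|\le3\varrho/4$. Hence $f\le f_*$ within distance
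$\varrho/(4f_*)$ of $t$, and $\phi'(t)\le2f_*$ by \eqref{eq:scales}. It follows
that
\[
|z_i-z_j|\ge\min\{|v_i-v_j|,\varrho/2\}/(2f_*).
\]
The product of $e^{U_i}$ and the number of nodes within distance one of $z_i$ is
thus at most $C\Pi_i$, where
\[
\Pi_i=\prod_{j\ne i}K_j,\qquad
K_j=\bigl(1+\ind\{|v_i-v_j|\le2f_*\}\bigr)\coth\frac{|v_i-v_j|}{8f_*}.
\]

We bound $\Pi_i$ for every $i$, crowded or not. Given $v_i$, the variables
$K_j\ge1$ are independent. For $y\ge2$,
\[
\Pp(K_j>y)\le Cf_*/y,\qquad \E(K_j\wedge y)\le1+Cf_*\log y.
\]
Let $2\le y\le n$. Since $mf_*\log n=1$, we have
$\E\{(\Pi_i/K_j)\wedge y\}\le C$ and $\E\prod_j(K_j\wedge2)^2\le C$. If
$\Pi_i>y$, then either $\prod_j(K_j\wedge2)>y$, or some $K_j$ exceeds both $2$
and $y/\prod_{l\ne i,j}K_l$. Therefore
\[
\Pp(\Pi_i>y)\le C/y^2+Cmf_*/y.
\]
This bound is trivial for $0<y<2$. Take $y=\epsilon'f_*\sqrt n/(1+|\xi_i|)$,
average over $\xi_i$, and sum over $i$. For fixed $\epsilon'>0$,
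\[
\Pp\Bigl\{\max_i(1+|\xi_i|)\Pi_i>\epsilon'f_*\sqrt n\Bigr\}
=O\left(\frac{m^3\log^2n}{n}+\frac{m^2}{\sqrt n}\right)=o(1).\qedhere
\]
\end{proof}

\subsection{Matching the survey law}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\epsilon_n\to0$ slowly. With probability tending to one, the sample has
$R'\le R$ and gives conditional probability at least $1-\epsilon_n$ to the event
$\mathcal E=\{\Xi\le\epsilon_nf_*\sqrt n\}$. Fix such a sample. Under the
alternative, the $3m$ external counts are independent, with means
$\bar y_{ig}=M_g(v_i)+O(\sqrt n)$ and variances $V_{ig}\asymp n$.

Write $\zeta=\zeta_{R'}$ and give respondent $i$ the null activity
$\alpha_i=\zeta^{-1}(z_i)$. The function $\zeta$ is odd, and
$\zeta(R')=\log\cosh R'\ge R'-1$. Hence $|\alpha_i|\le R'$ and
\[
\zeta'(\alpha_i)=\Lambda(\alpha_i+R')-\Lambda(\alpha_i-R')\in[1/4,1].
\]
Put $q^0_{ig}=(M_g\circ\phi\circ\zeta)'(\alpha_i)$. Then
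$nf_*/C\le q^0_{ig}\le Cn\kappa\le V_{ig}/2$. Define
\[
d_{ig}=(V_{ig}-q_{ig}^0)^{1/2},\qquad
F_g=M_g\circ\phi+\sum_{i=1}^m\{\bar y_{ig}+d_{ig}\xi_{ig}-M_g(v_i)\}\psi_i.
\]
We have $F_g(-R')=0$, $F_g(R')=|g\setminus S|$, and
$F_g(z_i)=\bar y_{ig}+d_{ig}\xi_{ig}$.

Let $E(t)=\exp\{-\operatorname{dist}(t,[-R',R'])^2/2\}$. At $t+\ii\pi$, the first
term of $F_g$ has imaginary part at least $nf_*E(t)/C$, by \eqref{eq:phi}. The
sum has modulus at most $C\sqrt n\,\Xi E(t)$, by \eqref{eq:psibound}. On
$\mathcal E$, Lemma~\ref{lem:mix} therefore assigns activities in $[-R',R']$ to
the nonrespondents of each group. Off $\mathcal E$, give them activity zero.
Averaging over $\xi$ defines a mixture of laws in $\mathcal P_n(R)$.

Put $q_{ig}(\xi)=(F_g\circ\zeta)'(\alpha_i)$. This is affine in $\xi$. The
supremum defining $\Xi$, with the factors $1+|\xi_i|$ omitted, is at most
$f_*\sqrt n$ because $\mathcal E$ is nonempty. So \eqref{eq:psibound} gives
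\begin{equation}
|q_{ig}(0)-q^0_{ig}|+|\nabla q_{ig}|\le Cnf_*.
\label{eq:affine}
\end{equation}
On $\mathcal E$ it also gives $q_{ig}\ge q_{ig}^0/2$. By \eqref{eq:round}, the
external counts under the mixture are within
$O(\epsilon_n+m/\sqrt{nf_*})=o(1)$ in total variation of the rounding of
\[
\bar y_{ig}+d_{ig}\xi_{ig}+\{q_{ig}(\xi)\vee(q_{ig}^0/2)\}^{1/2}\xi'_{ig}
=\bar y_{ig}+d_{ig}\{\xi_{ig}+\Phi_{ig}(\xi)\}+(q_{ig}^0)^{1/2}\xi'_{ig}.
\]
Here $\xi'$ is an independent standard normal vector, and the equation defines
$\Phi$. By \eqref{eq:affine},
\[
\operatorname*{ess\,sup}_\xi\|\nabla\Phi\|_{\rm HS}^2+\E_\xi|\Phi|^2
\le Cf_*|\xi'|^2=O_P(1/\log n).
\]

Fix $\xi'$ for which this bound is at most $1/4$. Then $\xi\mapsto\xi+\Phi(\xi)$
is a bi-Lipschitz bijection. Change of variables and Gaussian integration by
parts, as in \citet{talagrand}, show that the relative entropy of $\xi+\Phi(\xi)$
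with respect to the standard normal law is
\[
\E_\xi\bigl\{\tfrac12|\Phi|^2+\operatorname{tr}\nabla\Phi
-\log\det(\mathrm{Id}+\nabla\Phi)\bigr\}
\le\E_\xi\bigl\{|\Phi|^2+\|\nabla\Phi\|_{\rm HS}^2\bigr\}.
\]
By Pinsker's inequality, deleting $\Phi$ costs $o(1)$ in total variation. What
remains is $\bigotimes_{i,g}N(\bar y_{ig},V_{ig})$. By \eqref{eq:round}, its
rounding also approximates the external counts under the alternative.

The respondent activities $\alpha_i$ do not depend on $\xi$. Under both laws,
edges inside $S$ are therefore independent of the external counts. They shift
each count by an integer at most $m$, which changes the rounded normal law by
$O(\sqrt{m^3/n})=o(1)$. The two survey laws are thus within $o(1)$ in total
variation. The rejection probability under the mixture is at most $\size_R(T)$.
Averaging over the sample completes the proof.
\end{proof}

\section{Null Behavior of the Contrasts}
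\label{app:null}

Fix a frame and arbitrary null activities. Define
\[
\mu_g(a)=\sum_{l\in g\setminus S}\Lambda(a+\alpha_l),\qquad q_g=\mu_g',\qquad
\mu=\sum_g\mu_g,\qquad q=\mu'.
\]
On $(0,n-m)$, put $\gamma_g=\mu_g\circ\mu^{-1}$, $s_g=\gamma_g'\in[0,1]$, and
$\sigma=q\circ\mu^{-1}$. Since $|\Lambda''|\le\Lambda'$,
\begin{equation}
|(\log q)'|\le1,\qquad |\sigma'|\le1,\qquad |s_g'|\le2/\sigma.
\label{eq:lip}
\end{equation}
All bounds in this appendix are uniform over frames and activities.

\subsection{Rows, derivatives and divided differences}

\begin{lemma}[Conditional row moments]
\label{lem:rows}
Let $X$ be a respondent's external count vector, conditioned to have total
$d\in(0,n-m)$. Write $\sigma=\sigma(d)$. Then
\[
|\E X-\gamma(d)|\le C,\qquad \E|X-\gamma(d)|^4\le C(1+\sigma)^2.
\]
The numbers $s_O(d)\Cov(X_G,X_H)$, $s_H(d)\Cov(X_G,X_O)$ and
$s_G(d)\Cov(X_H,X_O)$ differ by at most $C\sqrt{1+\sigma}$.
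\end{lemma}

\begin{proof}
The respondent's activity cancels from the conditional law, so take it to be
$\mu^{-1}(d)$. Let the ties $A_l$ have probabilities $p_l$ and variances $v_l$.
Let $P$ be the mass function of their sum $D$, with superscripts denoting deleted
ties. Fourier inversion gives
$\|\Delta^jP\|_\infty\le C(1+\sigma)^{-(j+1)/2}$ for $j\le3$, also after deleting
one or two ties. A Bernoulli sum has its mode within one of its mean, and at its
mean when that is an integer \citep{darroch}. Chebyshev's inequality then gives
$P(d)\ge(1+\sigma)^{-1/2}/C$.

Tilting by $e^{tX_g}$ with $|t|=(1+\sigma)^{-1/2}$ changes variances by bounded
factors. The tilted probability of $D=d$ is therefore at most $CP(d)$, and
\[
\E\{e^{t(X_g-\gamma_g(d))}\mid D=d\}\le C\,\E e^{t(X_g-\gamma_g(d))}\le C.
\]
This gives the fourth moment.

Next, $\E(A_l-p_l;D=d)=-v_l\Delta P^{(l)}(d-1)$. The difference $\Delta P^{(l)}$
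changes sign within a bounded distance of $d$, so its value at $d-1$ is
$O\{(1+\sigma)^{-3/2}\}$. Summing over $l$ and dividing by $P(d)$ bounds the
mean. For $l\ne l'$,
\[
\E\{(A_l-p_l)(A_{l'}-p_{l'});D=d\}=v_lv_{l'}\Delta^2P^{(l,l')}(d-2)
=v_lv_{l'}\bigl[\Delta^2P(d)+O\{(1+\sigma)^{-2}\}\bigr].
\]
Hence $\Cov(X_g,X_{g'})=q_gq_{g'}\Delta^2P(d)/P(d)+O(\sqrt{1+\sigma})$ for
$g\ne g'$. Since $s_g=q_g/q$, the three leading terms coincide.
\end{proof}

\begin{lemma}[Derivative bound with zeros]
\label{lem:zeros}
Fix $0<b<\pi$. Let $z_1,\dots,z_K$, with $K\ge0$, be distinct real zeros of
$\gamma_g^{(k)}\circ\mu$. For every $k\ge1$ and real $y$,
\[
\frac{|\gamma_g^{(k)}\{\mu(y)\}|}{k!}
\le C_b^k\,q(y)^{1-k}\exp\Bigl\{-\sum_{j=1}^K\Gamma_b(y-z_j)\Bigr\},
\qquad \Gamma_b(t)=\Gamma(\pi t/b).
\]
\end{lemma}

\begin{proof}
Write $\mu(z+t)-\mu(z)=t\{q(z)+t\,r(z,t)\}$, and let $[t^j]$ extract a Taylor
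coefficient. Lagrange inversion gives
\[
\gamma_g^{(k)}\{\mu(z)\}/k!=k^{-1}[t^{k-1}]\,\mu_g'(z+t)\{q(z)+t\,r(z,t)\}^{-k}.
\]
Multiplying by $q(z)^{2k-1}$ yields
\[
\Psi(z)=\frac1k\sum_{j=0}^{k-1}\binom{-k}{j}q(z)^{k-1-j}\,
[t^{k-1-j}]\,\mu_g'(z+t)\,r(z,t)^j,
\]
which is analytic for $|\im z|<\pi$. In that strip,
$|\Lambda'(z)|\le\Lambda'(\re z)/\cos^2(\im z/2)$. Cauchy's inequality on
$|t|=(\pi-b)/2$ and \eqref{eq:lip} therefore give $|\Psi(z)|\le C_b^kq(\re z)^k$
for $|\im z|\le b$.

Apply the maximum principle on this smaller strip to
\[
\Psi(z)\,e^{-k(z-y)^2}\Big/\prod_{j=1}^K\tanh\{\pi(z-z_j)/(4b)\}.
\]
This function is analytic and vanishes at infinity. Its denominator has modulus
one on the edges. Since $q(t)\le q(y)e^{|t-y|}$, its boundary values are at most
$C_b^kq(y)^k$ in modulus. Evaluate it at $z=y$.
\end{proof}

The next lemma uses the knot-insertion argument familiar from the
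variation-diminishing property of splines.

\begin{lemma}[Ordered mean values]
\label{lem:mvt}
If $F\in C^k$ and $t_1<\dots<t_p$, there are nondecreasing points
$\tau_j\in[t_j,t_{j+k}]$ at which $F^{(k)}(\tau_j)/k!$ equals the divided
difference $[t_j,\dots,t_{j+k}]F$.
\end{lemma}

\begin{proof}
On a sufficiently fine refinement of the nodes, the assertion holds up to any
prescribed error $\epsilon$, with each $\tau_j$ the left endpoint of its window.
Delete the added nodes one at a time. After one deletion, the $j$th divided
difference is a convex combination of the previous $j$th and $(j+1)$st. It equals
one of them unless the deleted node lies inside the new window. By continuity,
choose the new $\tau_j$ between the old $\tau_j$ and $\tau_{j+1}$ so that
$F^{(k)}/k!$ takes the same convex combination of its values. Keep the old point
when the window is unchanged. This preserves order, location and the error
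bound. Let $\epsilon\to0$ along a convergent subsequence.
\end{proof}

\subsection{Size bounds}

Condition on all sampled degrees, all edges inside $S$, and the tie-break. The
rows are then independent, and the blocks and weights are fixed. External counts
and degrees differ from the observed ones by at most $m$. By
Lemma~\ref{lem:rows} and \eqref{eq:lip}, $Y_i-\gamma(D_i)$ has mean $O(m)$ and
centered fourth moment $O[\{m+\sigma(D_i)\}^2]$. Split each contrast into a
\emph{curve part} $n^{-1/2}\sum_i\omega_i\gamma(D_i)$ and a \emph{noise part}.
The curve part is $n^{-1/2}\theta_W$ times a divided difference of $\gamma$, and
$\theta_W\le h^k$.

Call a regular block \emph{high} if $\sigma\ge\eta^3n/2$ somewhere on its degree
range, and \emph{low} otherwise.

\begin{lemma}[High blocks]
\label{lem:high}
A high block is flagged with conditional probability $o(1)$, uniformly.
\end{lemma}

\begin{proof}
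The block has span at most $2n/(\eta\lambda)$, which is $o(\eta^4n)$ by
\eqref{eq:tuning}. By \eqref{eq:lip}, $\sigma\ge\eta^3n/4$ and $s=s^*+o(\eta)$
within distance $m$ of its degree range, for a constant vector $s^*$.
Lemma~\ref{lem:zeros} with no zeros bounds every curve part by
\[
\sqrt n\{C/(\eta^4\lambda)\}^k\le\sqrt n\,\lambda^{-k/2}\le n^{-3/2}.
\]
Noise parts have mean $O(m\sqrt{k/n})=o(\eta)$ and bounded fourth moments. By
Lemma~\ref{lem:rows}, the three numbers \eqref{eq:three}, with $s^*$ and
$\E\widehat\Sigma$ substituted, agree up to $o(\eta)$.

Disjoint windows are independent, so
$\widehat\Sigma-\E\widehat\Sigma=O_P(\sqrt{k/\ell})=O_P(\eta^4)$. The span is at
least $\eta n^{2/3}$, so $\widehat s=s^*+o_P(\eta)$. The claim follows.
\end{proof}

\begin{proof}[Proof of the size bound in Theorem~\ref{thm:alt}]
Let $R=\rho R^*\asymp\lambda$. The bounds $\Lambda(t)\le e^t$ and
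$1-\Lambda(t)\le e^{-t}$ show that $\mu^{-1}$ maps $[\eta n,(1-\eta)n]$ into
$[-R',R']$, where $R'=R+\log(2/\eta)\sim R$. We discard three sets of windows.

First discard windows in flagged high blocks. They number $o_P(m)$, by
Lemma~\ref{lem:high}. Next discard windows in low blocks whose noise part exceeds
$\eta$ in modulus. The second moment of such a noise part is $O(\eta^3)$, so
these number $O_P(\eta m)$.

Finally discard windows on whose range $\sigma<h$ somewhere. By \eqref{eq:lip},
$\sigma<2h$ on the whole range. The set of $d\in[\eta n,(1-\eta)n]$ with
$\sigma(d)<2h$ has length at most $4R'h$, because $\sigma\circ\mu=\mu'$. Each
range has length at least $\eta^2h$, and almost every point lies in at most $k$
ranges. These windows therefore number at most $4R'k/\eta^2=O(\eta^6m)$.

There remain $N-o_P(m)$ alternations with both windows retained. In each of these
windows, the $G$ coordinate of the curve part has the sign of $Z_{W,G}$ and
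modulus at least $\eta$. Apply Lemma~\ref{lem:mvt} in each block and pass to an
alternating subsequence. This gives $K\ge N-o_P(m)$ points $y_1<\dots<y_K$ in
$[-R',R']$ at which $\gamma_G^{(k)}\circ\mu$ alternates in sign, with
\[
|\gamma_G^{(k)}\{\mu(y_i)\}|/k!\ge\eta\sqrt n\,h^{-k},\qquad q(y_i)\ge h.
\]
There is a zero between each two successive points. Fix $b<\pi$. Monotonicity of
$\Gamma_b$ and Lemma~\ref{lem:zeros} give, for every $i$,
\begin{equation}
\sum_{j\ne i}\Gamma_b(y_i-y_j)\le\log\frac{h}{\eta\sqrt n}+k\log C_b
=\{1+o(1)\}L_n.
\label{eq:potential}
\end{equation}

We may assume $K\ge\rho m$. The $K-j$ gaps $y_{i+j}-y_i$ sum to at most $2R'j$.
Average \eqref{eq:potential} over $i$ and use convexity. For fixed
$\delta\in(0,1)$,
\[
\{1+o(1)\}L_n\ge2(1-\delta)\sum_{1\le j\le\delta K}\Gamma_b(j\Delta),\qquad
\Delta=\frac{2R'}{(1-\delta)K}.
\]
Here $\Delta\to0$ and $K\Delta\to\infty$. Since $\int_0^\infty\Gamma_b=\pi b/2$,
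the sum is $\{1+o(1)\}\pi b/(2\Delta)$. Therefore
\[
K\le\{1+o(1)\}\frac{2R'L_n}{(1-\delta)^2\pi b}
=\{1+o(1)\}\frac{\pi}{(1-\delta)^2b}\,\rho m.
\]
Let $\delta\downarrow0$ and $b\uparrow\pi$.
\end{proof}

\begin{proof}[Proof of the size bound in Theorem~\ref{thm:pair}]
The closest pair is fixed by the conditioning. If $\sigma(D_i)\ge\eta^3n$, every
regular block within $\eta^4n$ of $D_i$ is high. By Lemma~\ref{lem:high} and
Markov's inequality, a flagged majority has probability $o(1)$. Otherwise
$\sigma(D_j)\le2\eta^3n$, since $|D_i-D_j|\le n/(m-1)$. Because $\gamma_G$ is
1-Lipschitz, Chebyshev's inequality bounds the probability of \eqref{eq:pair} by
$O(\eta)$.
\end{proof}

\section{Behavior under the Alternative}
\label{app:power}

Use the sampling representation of Appendix~\ref{app:tools}. Form $Y_i^\circ$ by
replacing the ties of $i$ to $S$, including the absent loop, by fresh independent
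variables with the model probabilities. The triples $(r_i,u_i,Y_i^\circ)$ can be
taken iid. The coordinates of $Y_i^\circ$ and its total $D_i^\circ$ are within
$m$ of the observed ones.

In this appendix, define $\mu,q_g,q,\gamma,s$ from all $n$ activities $\bar a_l$.
Put $\tau_i=\mu(a_i)$ and
\[
e_i=n^{-1/2}\{\mathrm{Id}-s(\tau_i)\ind^\top\}\{Y_i^\circ-\gamma(\tau_i)\}.
\]
By Hoeffding's inequality, all $|Y_i^\circ-\gamma(\tau_i)|$ are at most
$\sqrt n\log n$, except with probability $O(1/n)$. On that event, Taylor's
formula gives
\begin{equation}
Y_i=\gamma(D_i)+\sqrt n\,e_i+O(m+\log^2n).
\label{eq:resid}
\end{equation}
Let $w_g(a)=n^{-1}q_g(a)\{\bar x_g-\sum_{g'}\bar x_{g'}q_{g'}(a)/q(a)\}$. Expand
the edge probabilities in $c/\sqrt n$. Given $a_i=a$, the vector $e_i$ has
bounded fourth moments. Up to $O(n^{-1/2})$, its mean is
$c\,\E(x_{r_i}\mid a)\,w(a)$ and its covariance is
\begin{equation}
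\Sigma(a)=\frac{q(a)}n\{\operatorname{diag}(s)-ss^\top\}
+c^2\Var(x_{r_i}\mid a)\,w(a)w(a)^\top.
\label{eq:Sigma}
\end{equation}

Let $\mathcal B\subset[0,1]$ be the image of the six support endpoints under the
limiting distribution function of $a_i$. Fix $\delta>0$. Call a block
\emph{interior} if its ranks, divided by $m$, are at distance at least $\delta$
from $\mathcal B$. All but a fraction $O(\delta)+o(1)$ of blocks are interior. At
quantiles bounded away from $\mathcal B$, the density of $\tau_i/n$ is Lipschitz
and bounded above and below. There, $\E(x_{r_i}\mid a)$ is Lipschitz and
$\Var(x_{r_i}\mid a)$ is bounded below. Constants in the next lemma may depend on
$\delta$.

\begin{lemma}[Interior blocks]
\label{lem:interior}
Each interior block is flagged with probability $1-O(\eta^8)$. Each pair of its
successive windows is an alternation with probability $1-o(1)$. Both bounds are
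uniform.
\end{lemma}

\begin{proof}
Consider the order statistics of the $\tau_i$ with the ranks of the block. We use
three properties of them.
\begin{itemize}
\item Their quantiles stay $\delta/2$ away from $\mathcal B$, except with
probability $O(e^{-m/C})$.
\item Every window has span of order $kn/m$, except with probability
$O(\ell e^{-k/C})$.
\item All spacings in and adjacent to the block exceed $n^{3/5}$, except with
probability $O(\ell mn^{-2/5})$.
\end{itemize}
These are standard bounds for uniform order statistics. Each exceptional
probability is $O(\eta^8)$ by \eqref{eq:tuning}.

On these events and \eqref{eq:resid}, the observed block has the same members in
the same order, and it is regular. Also $\widehat s=s+o(1)$ on the block. Let
$\widetilde\omega_i$ be the weights computed from the $\tau_i$, and put
$\widetilde Z_W=\sum_i\widetilde\omega_ie_i$. Then
$\omega_i/\widetilde\omega_i=1+O(kn^{-1/10}\log n)$. Lemma~\ref{lem:zeros} bounds
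the curve part by $\sqrt n(C/\lambda)^k\le n^{-3/2}$. Hence
$Z_W=\widetilde Z_W+O(n^{-1/20})$, while $|\widetilde Z_W|\le\log^2n$.

Condition on all the $a_i$. On a window, the leading term of the mean of $e_i$ is
a $C/n$-Lipschitz function of $\tau_i$. By Jackson's theorem it is within $C/m$
of a polynomial of degree less than $k$, which the weights annihilate. Thus
$\E\widetilde Z_W=o(1)$. Its covariance is $\Sigma(a)+o(1)$ for any activity $a$
in the block. Disjoint windows are independent. By Chebyshev's inequality,
$\widehat\Sigma$ is within any fixed distance of $\Sigma(a)$ with probability
$1-O(k/\ell)$.

The first term of \eqref{eq:Sigma} contributes equally to the three numbers
\eqref{eq:three}. The vector $w$ has coordinate sum zero, and its norm is bounded
below by Assumption~\ref{ass:info}. The three products $w_gw_{g'}$ sum to
$-|w|^2/2$, and at least one is nonnegative. The $s_g$ are bounded below, so two
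of the three numbers differ by at least a positive constant. This proves the
first claim.

For the second claim, rescale the $k+2$ values of $\tau_i$ in two successive
windows to $0=t_0<\dots<t_{k+1}=1$. Given the two extremes, the other points are
the order statistics of $k$ iid variables. With probability tending to one, their
density is $1+o(1)$ uniformly. Put $\beta_i=\prod_{j\ne i}(t_i-t_j)^{-1}$. The
two weight vectors are positive multiples of $\{(t_i-1)\beta_i\}_i$ and
$\{t_i\beta_i\}_i$.

Logarithmic distances have uniformly bounded exponential moments of order $1/2$.
Chernoff's bound and a union bound over the unordered points give, uniformly in
$i$,
\[
k^{-1}\log|\beta_i|=-\int_0^1\log|t_i-t|\,dt+o_P(1)
=1-t_i\log t_i-(1-t_i)\log(1-t_i)+o_P(1).
\]
The limit has its unique maximum at $1/2$, and some $t_i$ tends to $1/2$. The
squared norm of $\beta$ therefore concentrates on indices with $t_i=1/2+o_P(1)$.
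Hence the two unit weight vectors have sum $o_P(1)$. The conditional means of the
contrasts vanish, so $\widetilde Z_W+\widetilde Z_{W'}=o_P(1)$.

Finally, given all $(r_i,u_i)$, the variable $\widetilde Z_{W,G}$ is a constant
plus a sum of independent centered terms of size $O(n^{-1/2})$. Its variance is
bounded below. The Berry--Esseen theorem gives
$\Pp(|\widetilde Z_{W,G}|\le t)\le C(t+n^{-1/2})$. Since $\eta\to0$, the two
contrasts alternate with probability tending to one.
\end{proof}

\begin{proof}[Proof of the power statement in Theorem~\ref{thm:alt}]
Each block contains $\ell-k-1\sim\ell$ pairs of successive windows. By
Lemma~\ref{lem:interior}, $\liminf\E N/m\ge1-O(\delta)$. Let $\delta\downarrow0$
and use $N\le m$.
\end{proof}

\begin{proof}[Proof of the power statement in Theorem~\ref{thm:pair}]
For a Bernoulli sum $X$ with variance of order $n$, tilting by $\pm n^{-1/2}$
gives $\Pp(X=y)\le Cn^{-1/2}e^{-|y-\E X|/\sqrt n}$. Apply this given $(r_i,u_i)$
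to $D_i^\circ$, and to the independent variables $Y_{iG}^\circ$ and
$D_i^\circ-Y_{iG}^\circ$. Their means are within $O(\sqrt n)$ of functions of
$a_i$ with slope of order $n$. Averaging over $(r_i,u_i)$ gives
\begin{equation}
\Pp(D_i^\circ=d)\le C/n,\qquad
\Pp(D_i^\circ=d,\ Y_{iG}^\circ=y)\le Cn^{-3/2}.
\label{eq:mass}
\end{equation}

Fix $K\ge1$ and put $\Delta=Kn/m^2$, so that $m\le\Delta=o(\sqrt n)$. By the
birthday bound for bins of length $\Delta$, two of the $D_i^\circ$ are within
$\Delta$ with probability at least $1-e^{-K/C}$. The closest observed pair then
has $|D_i-D_j|\le3\Delta$ and $|D_i^\circ-D_j^\circ|\le5\Delta$.

Consider all pairs satisfying the last inequality. By \eqref{eq:mass}, the
expected number with $|Y_{iG}^\circ-Y_{jG}^\circ|\le5\Delta+\eta\sqrt n$ is
$o(1)$. The expected number with a member whose activity quantile is within
$2\delta$ of $\mathcal B$ is at most $CK\delta$, with $C$ independent of
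$\delta$. Outside these events, the closest pair satisfies \eqref{eq:pair} and
lies away from $\mathcal B$.

The empirical distribution function of the $\tau_i$ has error
$O_P(m^{-1/2})=o_P(\eta^4)$. The interval $D_i\pm\eta^4n$ therefore contains at
least $\eta^4\lambda/C$ blocks, all interior. By Lemma~\ref{lem:interior}, the
whole sample has only $O_P(\eta^8\lambda)$ unflagged interior blocks. Thus
$\liminf\pow(T_{\rm pair})\ge1-e^{-K/C}-CK\delta$. Let $\delta\downarrow0$ and
then $K\to\infty$.
\end{proof}

\section{Proof of the Random-Sampling Threshold}
\label{app:design}

\begin{proof}[Proof of Theorem~\ref{thm:design}(a)]
Under the alternative, $\alpha^*=\bar a$ passes the degree check with probability
tending to one. Lemma~\ref{lem:interior} supplies a flagged majority.

Under any null $\alpha$, the empirical law of the sampled $D_i/n$ is within
$O_P(m^{-1/2})$ of that of $\bar d(\alpha)$, uniformly in $\alpha$. The check
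therefore passes with probability $o(1)$ unless some $\alpha^*\in[-B,B]^n$,
suitably permuted, satisfies
\[
\sum_i|\bar d_i(\alpha)-\bar d_i(\alpha^*)|\le2nm^{-1/3}.
\]
Suppose it does, and put $t_i=\tanh(\alpha_i-\alpha_i^*)$. Then
\[
\sum_{i,l}\{\Lambda(\alpha_i+\alpha_l)-\Lambda(\alpha_i^*+\alpha_l^*)\}(t_i+t_l)
=2n\sum_i\{\bar d_i(\alpha)-\bar d_i(\alpha^*)\}t_i\le4n^2m^{-1/3}.
\]
Every term on the left is nonnegative. A term is at least $e^{-2B}/C$ if
$\alpha_i-\alpha_i^*$ and $\alpha_l-\alpha_l^*$ both exceed $1$ or are both below
$-1$. So at most $Cne^Bm^{-1/6}$ activities lie outside $[-B-1,B+1]$. This number
is $o(\eta n)$ by \eqref{eq:tuning}.

Fix a frame and $d\in[\eta n,(1-\eta)n]$. For nonrespondents with activity in
$[-B-1,B+1]$, put $p_l=\Lambda\{\mu^{-1}(d)+\alpha_l\}$. Both $\sum_lp_l$ and
$\sum_l(1-p_l)$ are at least $\eta n/2$, and one of them is at least $n/3$. Since
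$1-p_l\ge e^{-2B-2}(1-p_{l'})$ for all such $l,l'$,
\[
\sigma(d)\ge\frac{e^{-2B-2}}n\sum_lp_l\sum_{l'}(1-p_{l'})\ge\eta^{3/2}n/C.
\]
Every regular block is therefore high. By Lemma~\ref{lem:high} and Markov's
inequality, a flagged majority has probability $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}(b)]
Let $\pi_g$ be the population share of group $g$. Let $f_g$ be its activity
density under $\vartheta$, supported on $[t_g-R_g,t_g+R_g]$. With independent
standard normal variables $\xi_{jg}$, define on that interval
\[
\chi_g(t)=n^{-1/8}\sum_{j\ge1}j^{-3}\xi_{jg}
\cos\frac{\pi j(t-t_g+R_g)}{2R_g}.
\]
With probability tending to one, $\max_g\|\chi_g\|_{C^1}\le n^{-1/9}$. On this
event the $f_g+\chi_g$ are densities. Their quantile functions give parameters
converging to $\vartheta$ as required in Assumption~\ref{ass:array}. We compare
the two mixtures over these profiles, one with coefficient $c$ and one with
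coefficient $0$. The second is a mixture of nulls chosen before sampling.

The perturbation changes the law of $(r_i,a_i)_{i\le m}$ by $O(mn^{-1/9})$. We
may therefore draw these variables from the unperturbed law, independently of
$\chi$. Given them and $\chi$, the external counts are independent. Up to
$O(n^{7/18})$, their means are
\begin{equation}
n\pi_g\int\Lambda(a_i+t)(f_g+\chi_g)(t)\,dt+\theta_{ig},\qquad
\theta_{ig}=\frac{c}{\sqrt n}\,x_{r_i}\bar x_gV_{ig},
\label{eq:designmean}
\end{equation}
where $V_{ig}=n\pi_g\int\Lambda'(a_i+t)f_g(t)\,dt$. Their variances are
$V_{ig}\{1+O(n^{-1/9})\}$. Internal edges shift counts by at most $m$. By
\eqref{eq:round}, at total variation cost $o(1)$ we may replace the counts by
rounded normal variables with means \eqref{eq:designmean} and variances $V_{ig}$.
We may then drop the restriction on $\chi$.

Fix $g$. The nodes $z_i=\zeta_{R_g}(a_i+t_g)$ are iid with a bounded density on a
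compact subset of $(-R_g,R_g)$. Add $z_0=-R_g$ and $z_{m+1}=R_g$, and use
\eqref{eq:psi}. Since $e^{\Gamma/2}$ is locally integrable, $\E e^{U_i/2}\le C^m$.
For small $c_0$,
\[
\Pp\bigl(\max_iU_i>\tfrac14\log n\bigr)\le mC^mn^{-1/8}\longrightarrow0.
\]
Apply Lemma~\ref{lem:mix} to $F=\sum_i\theta_{ig}\psi_i/(n\pi_g)$, and put
$\chi_g^*(t)=\nu(t-t_g)$. Then $\int\chi_g^*=0$ and
\[
n\pi_g\int\Lambda(a_i+t)\chi_g^*(t)\,dt=\theta_{ig},\qquad 1\le i\le m.
\]
Thus, given $(r_i,a_i)_{i\le m}$, switching on $c$ in \eqref{eq:designmean} is the
same as shifting $\chi$ by $\chi^*$.

On the line $\im z=\pi$, each factor $\tanh\{(z-z_j)/4\}$ has modulus one and
bounded derivatives. The $j$th derivative of $\widehat\zeta_{R_g}$ is at most
$C_je^{j|\widehat\zeta_{R_g}|}$ in modulus, which the Gaussian factor in $\psi_i$
dominates. Hence $\chi_g^*$ is smooth and vanishes to all orders at both
endpoints. With probability tending to one,
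\[
\|\chi_g^*\|_{C^3}\le Cm^4n^{-1/2}\max_ie^{U_i}\le Cm^4n^{-1/4}.
\]
Three integrations by parts and Bessel's inequality show that the corresponding
shift of $(\xi_{jg})_j$ has Euclidean norm at most
$Cn^{1/8}\|\chi_g^*\|_{C^3}=o(1)$. Such a shift changes the Gaussian law by $o(1)$
in total variation.

An anonymous test therefore has average power at most $\size_{\rm srs}(T)+o(1)$
under the first mixture. Some profile in that mixture has power no greater than
the average. Take the corresponding parameter as $\vartheta_n$.
\end{proof}

\end{document}
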